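\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ve}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}

\title{A Parallel Algorithm for Positive Semidefinite Programming\\ with Time $\Ot(1/\ve)$ and Nearly Linear Work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain and Yao showed that a positive semidefinite program of size $N$ can be approximated within a factor $1+\ve$ in parallel time $\mathrm{poly}(1/\ve)\cdot\mathrm{polylog}(N)$ on $\mathrm{poly}(N)$ processors. For programs in the usual normalization, we give a randomized algorithm with parallel time $O(\ve^{-1}\log^4(N/\ve))$ and total work $O(N\ve^{-5/2}\log^5(N/\ve))$. It returns primal and dual solutions, and neither bound depends on the width. The time bound includes the evaluation of all matrix functions, and up to logarithms it matches the best known for positive linear programs. The main tool is a stability version of the multivariate Golden--Thompson inequality. It lets us follow a changing matrix exponential with low-variance samples, using only $O(1)$ rounds of matrix-vector products per change on average.
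\end{abstract}

\section{Introduction}

Width-independent parallel algorithms begin with the work of Luby and Nisan~\cite{LN} on positive linear programs. Jain and Yao~\cite{JY} extended their result to positive semidefinite programs, with $\Ot(\ve^{-13})$ iterations that each need an eigendecomposition. (The notation $\Ot$ hides powers of $\log(N/\ve)$.) Peng, Tangwongsan and Zhang~\cite{PTZ} and Allen-Zhu, Lee and Orecchia~\cite{ALO} lowered the count to $\Ot(\ve^{-3})$. With sketching, their algorithms take time $\Ot(\ve^{-4})$ and work $\Ot(N\ve^{-6})$.

A count of $\Ot(\ve^{-2})$ was announced in~\cite{ALO,JLLPT}, and follows from the Schatten packing algorithm of Jambulapati, Li and Tian~\cite[Theorem~5]{JLT}. That algorithm takes time $\Ot(\ve^{-2})$ with polynomial work, or time $\Ot(\ve^{-3})$ with work $\Ot(N\ve^{-5})$. Chebyshev approximation can save a further factor of about $\ve^{-1/2}$ in such sketched implementations. For positive \emph{linear} programs, Diakonikolas and Kornowski~\cite{DK} recently reached time $\Ot(1/\ve)$ with work $\Ot(N/\ve)$; they also report concurrent work with these bounds for packing.

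Here we reach time $\Ot(1/\ve)$ for semidefinite programs, with work nearly linear in $N$. The programs of~\cite{JY} are
\[
\begin{array}{ll@{\qquad\qquad}ll}
\multicolumn{2}{l}{\text{\underline{Primal problem $P$}}}&\multicolumn{2}{l}{\text{\underline{Dual problem $D$}}}\\[3pt]
\text{minimize:}&\tr CX&\text{maximize:}&\sum_i b_iy_i\\
\text{subject to:}&\tr A_iX\ge b_i\ \ (i\in[m]),&\text{subject to:}&\sum_i y_iA_i\le C,\\
&X\ge0,&&y\ge0,
\end{array}
\]
with positive semidefinite $n\times n$ matrices $C,A_1,\dots,A_m$ and $b\ge0$. Matrices are compared in the L\"owner order. Let $N$ be $m+n$ plus the number of nonzero entries of the input, and suppose that $C=I$ and that $P$ is feasible. Our main result (Theorems~\ref{thm:opt} and~\ref{thm:time}) is an algorithm that, given $0<\ve\le\frac12$, finds with probability at least $3/4$ feasible solutions of $P$ and $D$ whose values are within a factor $1+\ve$, in
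\[
\text{parallel time }\ O\!\left(\frac{\log^4(N/\ve)}{\ve}\right)
\qquad\text{and total work }\ O\!\left(\frac{N\log^5(N/\ve)}{\ve^{5/2}}\right).
\]
Thus $\Ot(N\ve^{-3/2})$ processors suffice. The primal solution is returned in factored form. A general $C$ costs one inverse square root and replaces $N$ by $N+n^2$ (Appendix~\ref{app:special}).

The algorithm improves the best time and the best work listed above for semidefinite programs, both at once. Its work has the same exponent $5/2$ as the sequential, width-dependent method of Carmon, Duchi, Sidford and Tian~\cite{CDST}. As in~\cite{JY}, the analysis assumes exact operations. Our model is a PRAM with unit-cost real arithmetic, scalar elementary functions and uniform random numbers.

The outer loop is an extragradient form of multiplicative weights, in the spirit of Nemirovski's mirror-prox~\cite{Nem}. As in~\cite{AK,BBN,PTZ}, the weight matrix is seen only through its action on random vectors. We need $\Ot(1/\ve)$ iterations, but this alone does not give time $\Ot(1/\ve)$. The usual weight matrix is $\exp(B_0+\dots+B_{t-1})$, where $B_s$ is the update of iteration $s$. The exponent has norm about $1/\ve$, so applying the exponential to a vector takes about $\ve^{-1/2}$ consecutive matrix-vector products. Doing so in every iteration would take time $\ve^{-3/2}$.

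We instead multiply the random vectors by one quadratic polynomial in $B_t$ per iteration, much as in Oja's rule~\cite{Oja}. With a real step size such products can miss the growth of the exponential~\cite{OjaBad}. The multivariate Golden--Thompson inequality of Sutter, Berta and Tomamichel~\cite{SBT} suggests averaging over complex step sizes. Complex steps are also used to analyse Oja's rule in~\cite{OjaPCA}.

We can afford only one conjugate pair of step sizes for each random vector, and this may make the variance large. The new point is that the variance is large only when the inequality is far from tight (Lemmas~\ref{lem:key} and~\ref{lem:var}). In that case, restarting from the true exponential lowers our potential by the slack in the inequality. We restart at random times, about once in $\ve^{-1/2}$ iterations, and the expected drop pays for the variance. The proof of Lemma~\ref{lem:key} adapts the interpolation method of~\cite{JRSWW,SBT}.

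Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:analysis} proves its correctness and cost. The appendices contain the normalization and three routine proofs.

\section{Algorithm}\label{sec:alg}

By Appendix~\ref{app:special} it is enough to treat the special form
\[
\min\{\tr X:\ X\ge0,\ \tr A_iX\ge1\ \ \forall i\},
\qquad
\max\{|y|:\ y\ge0,\ \Phi^*(y)\le I\},
\]
where $\Phi^*(y)=\sum_iy_iA_i$, $|y|=\sum_iy_i$, $\min_i\tr A_i=1$ and $\max_i\tr A_i\le n/\ve$. The common optimum satisfies $1\le\opt\le n$. We write $\norm{\cdot}$ for the operator norm and $\norm{\cdot}_F$ for the Frobenius norm. Set
\[
\Lambda=40+2\ln\frac{mn}{\ve},\quad
\delta=e^{-\Lambda},\quad
\eta=\frac1{15\Lambda},\quad
\tau=\Big\lceil\frac{70\Lambda}{\sqrt\ve}\Big\rceil,\quad
T=\tau^2,\quad k=205\,T .
\]
Then $4e^\eta\le5$ and $\delta mnT\le 71^2\Lambda^2e^{-\Lambda/2}\le1$.

The algorithm uses three polynomials. The first is $q(w)=1+w+w^2$. The other two come from the next fact, which is derived from~\cite{SV} in Appendix~\ref{app:proofs}.

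\begin{fact}\label{fact:poly}
For $a\ge0$ and $b\ge1$ there is an explicit real polynomial $p$ of degree $O(\sqrt{(a+b)b})$ with $e^{x/2}\le p(x)\le\sqrt{e^x+1}$ on $[-a,b]$.
\end{fact}

Let $p$ be this polynomial for $[-\eta T,3\Lambda]$, and let $p_0$ be the one for $[0,3\Lambda]$. Their degrees are $O(\tau)$ and $O(\Lambda)$.

The step sizes lie on the arc $z=\frac4\pi e^{\ii\varphi}$, $|\varphi|<\frac\pi2$. Let $\mu$ be the probability measure $\frac12\cos\varphi\,d\varphi$ on this arc. At time $t$ the algorithm implicitly holds a Hermitian matrix $U_t$ and a matrix polynomial $V_t(z)$. Its weight matrix is
\begin{equation}\label{eq:W}
W_t=\delta U_t^2+\delta\int(\re z)\,V_t(z)V_t(z)^*\,d\mu(z).
\end{equation}
The second term stands in for the matrix exponential. The first keeps $\norm{\Phi^*(y_t)}$ logarithmic, which removes the dependence on the width.

To draw a \emph{sample} of $W_t$, choose $\vartheta\in[0,\frac\pi2]$ and $\sigma\in\{\pm1\}^n$ uniformly and independently. Put
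\[
z=\tfrac4\pi e^{\ii\arccos(\sin^2\vartheta)},\quad
\omega=\frac{2\sin^5\vartheta}{\sqrt{1+\sin^2\vartheta}},\quad
u=U_t\sigma,\quad v=V_t(z)\sigma,\quad v'=V_t(\bar z)\sigma .
\]
The sample is $\delta(uu^*+\omega vv^*+\omega v'v'^*)$. A \emph{sketch} of $W_t$ is the average of $k$ independent samples. Figure~\ref{fig:alg} gives the algorithm. Section~\ref{sec:time} explains how to run it without forming $U_t$, $V_t$ or $W_t$.

\begin{figure}[!ht]
\hrule\smallskip
\small
\noindent\textbf{Input:} $A_1,\dots,A_m$ in special form, and $\ve$.

\noindent\textbf{Output:} a primal solution $X^{\rm out}$ and a dual solution $y^{\rm out}$.
\begin{enumerate}
\item Let $y_0=(\delta,\dots,\delta)$ and $H_0=0$. Choose the set $\cJ\subseteq\{0,\dots,T\}$ of \emph{restarts}. It contains all multiples of $\tau$, and each other time independently with probability $1/\tau$.
\item For $t=0,\dots,T-1$:
\begin{enumerate}
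\item Let $U_t=p_0(\Phi^*(y_t)/2)$. Let $V_t(z)=p(H_t)$ if $t\in\cJ$, and $V_t(z)=q(zB_{t-1}/2)V_{t-1}(z)$ otherwise.
\item Draw a sketch $\widetilde W_t$ of $W_t$ and let $L_t=\{i:\tr A_i\widetilde W_t\le24\}$. Let $y'_t$ equal $y_t$ on $L_t$ and $0$ elsewhere. Put $B'_t=\eta(\Phi^*(y'_t)-I)$ and $M_t=I+3B'_t$.
\item Draw a fresh sketch $\widetilde W'_t$ of $W_t$ and let $X_t=\frac12(\widetilde W'_t+M_t\widetilde W'_tM_t)$.
\item Let $y_{t+1,i}=y_{t,i}\exp(\eta(1-\tr A_iX_t))$ for $i\in L_t$, and $y_{t+1,i}=e^{-\eta}y_{t,i}$ for $i\notin L_t$.
\item Let $\hat y_t$ equal $y_{t+1}$ on $L_t$ and $0$ elsewhere. Put $B_t=\eta(\Phi^*(\hat y_t)-I)$ and $H_{t+1}=H_t+B_t$.
\end{enumerate}
\item With $\gamma=\Lambda/(\eta T)$, output $X^{\rm out}=\frac1{(1-2\gamma)T}\sum_tX_t$ and $y^{\rm out}=\frac1{(1+2\gamma)T}\sum_t\hat y_t$.
\end{enumerate}
\hrule
\caption{Algorithm}\label{fig:alg}
\end{figure}

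\section{Analysis}\label{sec:analysis}

We use two standard facts about Hermitian matrices~\cite{Bhatia}: $\tr e^H$ is monotone in $H$, and $\tr e^{H+B}\le\tr e^He^B$ (Golden--Thompson).

\subsection{Optimality}

We begin with three elementary claims. The last two are proved in Appendix~\ref{app:proofs}.

\begin{claim}\label{cl:q}
Let $B$ be Hermitian with $\norm B\le\frac13$, and let $|z|\le\frac4\pi$ and $\re z\ge0$. Then
\[
q(zB/2)^*q(zB/2)\le I+(\re z)\big(B+\tfrac32B^2\big).
\]
\end{claim}
\begin{proof}
If $w=a+\ii b$ and $|w|\le\frac13$, then
\[
|q(w)|^2=q(a)^2+b^2(b^2+2a^2+2a-1)\le q(a)^2\le1+2a+4a^2 .
\]
Take $w=z\beta/2$ for each eigenvalue $\beta$ of $B$, and use $0\le\re z\le\frac32$.
\end{proof}

\begin{claim}\label{cl:sign}
Let $A\ge0$ have trace $g$, and let $\xi=\sigma^*A\sigma$ for uniform $\sigma\in\{\pm1\}^n$. Then $\E\xi=g$ and $\E\xi^2\le3g^2$. If $s\ge0$ and $sg\le\frac14$, then $\E e^{s\xi}\le1+2sg$.
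\end{claim}

\begin{claim}\label{cl:bias}
Let $\bar\xi$ be the average of $k\ge2$ independent copies of $\xi\ge0$. Suppose that $\E\xi=a$ and $\E\xi^2\le ab$, where $b\ge0$. Then $\E[(a-\bar\xi)e^{-\bar\xi}]\le2b/k$.
\end{claim}

The key lemma says that a product with complex steps has, on average, at least the mass of the exponential of the sum. Moreover, the excess mass bounds the distance between the two.

\begin{lemma}\label{lem:key}
Let $H,B_1,\dots,B_r$ be Hermitian, with $r\ge0$ and $\norm{B_j}\le\frac13$. Put
\[
K=H+B_1+\dots+B_r,\qquad V(z)=q(zB_r/2)\cdots q(zB_1/2)\,e^{H/2}.
\]
Then there are matrices $R(z)$, continuous on the arc, such that $V(z)V(z)^*\le2e^K+2R(z)R(z)^*$ and
\[
\int\norm{R(z)}_F^2\,d\mu\ \le\ \int\norm{V(z)}_F^2\,d\mu-\tr e^K .
\]
\end{lemma}
\begin{proof}
Let $F(z)=q(zB_r/2)\cdots q(zB_1/2)$. On the strip $0\le\re w\le1$ define
\[
z(w)=\tfrac4\pi\tan\tfrac{\pi w}4,\qquad
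f(w)=\tr\big[e^{(1-w/2)K}F(z(w))\,e^{wH/2}\big]-\tr e^K .
\]
We have $|z(w)|\le\frac4\pi$ on the strip, so $f$ is bounded there, and $f$ is holomorphic in a neighbourhood of the strip. Since $z(0)=0$ and $z'(0)=1$,
\[
f(0)=0,\qquad f'(0)=\tfrac12\tr e^K\Big(-K+\sum_jB_j+H\Big)=0 .
\]
For real $x$ the number $z(\ii x)$ is purely imaginary, so $\norm{F(z(\ii x))}\le1$ by Claim~\ref{cl:q}. The matrices $e^{-\ii xK/2}$ and $e^{\ii xH/2}$ are unitary. Hence $\re f(\ii x)\le0$.

The Poisson formula for a bounded harmonic function on the strip~\cite{Widder} gives, for $0<\theta<1$,
\[
\re f(\theta)=\frac{\sin\pi\theta}2\int_{\mathbb R}
\left(\frac{\re f(\ii x)}{\cosh\pi x-\cos\pi\theta}+\frac{\re f(1+\ii x)}{\cosh\pi x+\cos\pi\theta}\right)dx .
\]
Drop the first term, which is nonpositive, divide by $\theta$, and let $\theta\to0$. By dominated convergence,
\begin{equation}\label{eq:poisson}
0\le\int_{\mathbb R}\re f(1+\ii x)\,\beta(x)\,dx,\qquad
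\beta(x)=\tfrac\pi4\operatorname{sech}^2\tfrac{\pi x}2 .
\end{equation}
Now $z(1+\ii x)=\frac4\pi(\operatorname{sech}\frac{\pi x}2+\ii\tanh\frac{\pi x}2)$. This parametrizes the arc by $\sin\varphi=\tanh\frac{\pi x}2$, and it carries $\beta(x)\,dx$ to $\mu$.

For $z=z(1+\ii x)$ let $Y(z)=e^{(1+\ii x)K/2}e^{-\ii xH/2}$ and $R(z)=V(z)-Y(z)$. Then $YY^*=e^K$, so $VV^*\le2e^K+2RR^*$. Also $\tr Y^*V=f(1+\ii x)+\tr e^K$, so
\[
\norm R_F^2=\norm V_F^2-\tr e^K-2\re f(1+\ii x).
\]
Integrate and apply~\eqref{eq:poisson}.
\end{proof}

Call a sketch $\widetilde W$ of $W_t$ \emph{accurate} if $\frac12\tr A_iW_t\le\tr A_i\widetilde W\le3\tr A_iW_t$ for all $i$. The next lemma gives a crude bound on the samples, which is enough for accuracy.

\begin{lemma}\label{lem:sample}
Fix $U_t$, $V_t$ and a matrix $A\ge0$, and let $a=\tr AW_t$. Let $\xi$ be the trace of $A$ times a sample of $W_t$, and let $g(\vartheta)=\E[\xi\mid\vartheta]$. Then
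\[
\E\xi=a,\qquad \E[\xi^2\mid\vartheta]\le3g(\vartheta)^2,\qquad g(\vartheta)\le16\tau a .
\]
A sketch of $W_t$ is accurate with probability at least $1-2me^{-\tau/2}$.
\end{lemma}
\begin{proof}
Under $\cos\varphi=\sin^2\vartheta$ we have $|d\varphi|=2\sin\vartheta\,(1+\sin^2\vartheta)^{-1/2}\,d\vartheta$. So every bounded continuous $h$ on the arc satisfies
\begin{equation}\label{eq:subst}
\E\big[\omega\,(h(z)+h(\bar z))\big]=\int(\re z)\,h(z)\,d\mu .
\end{equation}
Given $\vartheta$, the variable $\xi$ is a positive semidefinite quadratic form in $\sigma$. Claim~\ref{cl:sign} gives the bound on its second moment, and shows that
\begin{equation}\label{eq:g}
g(\vartheta)=\delta\tr AU_t^2+\delta\omega\,(h(z)+h(\bar z)),\qquad h(z)=\tr AV_t(z)V_t(z)^* .
\end{equation}
Thus $\E\xi=a$.

Fewer than $\tau$ iterations have passed since the last restart, so $V_t$ has degree at most $2\tau-2$. Hence $h(z)+h(\bar z)$ is an even, nonnegative trigonometric polynomial in $\varphi$ of at most this degree. It is therefore a polynomial of at most this degree in $\cos\varphi=\sin^2\vartheta$. So $\kappa(\vartheta)=\sin^5\vartheta\,(h(z)+h(\bar z))$ extends to a trigonometric polynomial in $\vartheta$ of degree at most $4\tau+1$.

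Each of the $8\tau+3$ Fourier coefficients of $\kappa$ is bounded by the mean of $|\kappa|$ over a period. By symmetry this mean is $\E\kappa$. As $\sqrt2\sin^5\vartheta\le\omega\le2\sin^5\vartheta$, the second term of~\eqref{eq:g} is at most $\sqrt2(8\tau+3)\le16\tau$ times its mean. The first term is constant, so $g\le16\tau a$.

Let $\bar\xi$ be the average of $k$ copies of $\xi$. We may assume $a>0$. We have $\E\xi^2\le48\tau a^2$, and so $\E e^{-s\xi}\le\exp(-sa+24\tau s^2a^2)$ for $s\ge0$. Taking $s=1/(96\tau a)$ gives $\Pr[\bar\xi<a/2]\le e^{-k/(384\tau)}$. For $s=1/(64\tau a)$, Claim~\ref{cl:sign} gives $\E e^{s\xi}\le e^{2sa}$, whence $\Pr[\bar\xi>3a]\le e^{-k/(64\tau)}$. Both bounds are at most $e^{-\tau/2}$. Take a union bound over $A=A_1,\dots,A_m$.
\end{proof}

We now define the potential. Extend Step 2(a) to $t=T$, and put
\begin{gather*}
Z_t=\delta\int\norm{V_t(z)}_F^2\,d\mu,\qquad
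Z_t^+=\delta\int\norm{q(zB_t/2)V_t(z)}_F^2\,d\mu,\qquad
\Delta_t=Z_t-\delta\tr e^{H_t},\\
\Gamma_t=\delta\tr e^{\Phi^*(y_t)/2},\qquad
S_t=|y_t|+Z_t+\Gamma_t,\qquad
G_t=\eta\sum_{s<t}\big(|\hat y_s|-\tr X_s\big),\\
\Psi_t=S_t+\Delta_t/\tau-G_t+5\Lambda\,\opt .
\end{gather*}
Here $Z_t^+$ is defined for $t<T$, and $Z_{t+1}=Z_t^+$ unless $t+1$ is a restart. Since $\norm{\Phi^*(y_0)}\le\delta mn/\ve\le1$, we have $S_0+\Delta_0\le6\delta mn\le1$. Hence $\Psi_0\le6\Lambda\,\opt$.

Call a time $t\le T$ \emph{controlled} if $S_s\le1/\delta$ for all $s\le t$ and all sketches of the iterations before $t$ are accurate. Call it \emph{good} if in addition $t<T$ and $\widetilde W_t$ is accurate. At controlled times the iterates obey the following bounds.

\begin{lemma}\label{lem:control}
Let $t$ be controlled.
\begin{enumerate}
\item[(a)] There are $K$ and $R(z)$ with $V_tV_t^*\le2e^K+2RR^*$ on the arc, $\delta\tr e^K\le Z_t$ and $\delta\int\norm R_F^2\,d\mu\le\Delta_t$.
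\item[(b)] We have $\norm{\Phi^*(y_t)}\le4\Lambda$, $H_t\le2\Lambda I$, and $\eta\sum_{s<t}\tr A_iX_s\ge\eta t-2\Lambda$ for all $i$. Also $\Psi_t\ge S_t+6$.
\item[(c)] If $t<T$, then for all further random choices $\norm{B_t},\norm{B'_t}\le\frac13$, the spectrum of $H_{t+1}$ lies in $[-\eta T,3\Lambda]$, $\delta\tr e^{H_{t+1}}\le Z_t^+$, and $\Psi_{t+1}\ge S_{t+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $t$, noting that all earlier times are controlled.

(a) Let $t_0\le t$ be the last restart. By (c) at earlier times, or because $t_0=0$, the spectrum of $H_{t_0}$ lies in $[-\eta T,3\Lambda]$. So $p(H_{t_0})=e^{H/2}$ for some $H\ge H_{t_0}$. Apply Lemma~\ref{lem:key} to $H,B_{t_0},\dots,B_{t-1}$. Its matrix $K$ satisfies $K\ge H_t$, so $\tr e^K\ge\tr e^{H_t}$, and (a) follows. In particular $\Delta_t\ge0$.

(b) Each of $\Gamma_t$, $\delta\tr e^{H_t}$ and $y_{t,i}$ is at most $S_t\le1/\delta$. This gives the first two bounds, and $y_{t,i}/y_{0,i}\le e^{2\Lambda}$. If $s<t$ and $i\notin L_s$, accuracy gives $\tr A_iW_s>8$, and so $\tr A_iX_s\ge\frac12\tr A_i\widetilde W'_s>2$. Therefore
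\[
y_{s+1,i}\ge y_{s,i}\exp(\eta(1-\tr A_iX_s))
\]
for every $i$ and every $s<t$. The third bound follows.

Next, $\Phi^*(\eta\sum_{s<t}\hat y_s)=H_t+\eta tI$, so $\eta\sum_{s<t}|\hat y_s|\le(\eta t+2\Lambda)\opt$. The third bound gives $\eta\sum_{s<t}\tr X_s\ge(\eta t-2\Lambda)\opt$. Thus $G_t\le4\Lambda\,\opt$, and $\Psi_t\ge S_t+\Lambda\ge S_t+6$.

(c) Both $y'_t$ and $\hat y_t$ lie between $0$ and $e^\eta y_t$. Their images under $\Phi^*$ lie between $0$ and $5\Lambda I$, so $B_t$ and $B'_t$ lie between $-\eta I$ and $\frac13I$. With (b), this also locates the spectrum of $H_{t+1}$. The argument for (a), with the extra factor $q(zB_t/2)$, gives $\delta\tr e^{H_{t+1}}\le Z_t^+$. Hence $\Delta_{t+1}\ge0$, whether or not $t+1$ is a restart. Finally $G_{t+1}\le G_t+\eta|\hat y_t|\le(4\Lambda+\frac13)\opt$.
\end{proof}

Part (a) sharpens Lemma~\ref{lem:sample}: in the second moment, the factor $\tau$ multiplies only the slack $\Delta_t$.

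\begin{lemma}\label{lem:var}
Let $t<T$ be controlled. There is a matrix $Q\ge0$ with $\tr Q\le24S_t+123\tau\Delta_t$ such that, in the notation of Lemma~\ref{lem:sample}, $\E\xi^2\le a\tr AQ$ for every $A\ge0$.
\end{lemma}
\begin{proof}
Take $K$ and $R$ from Lemma~\ref{lem:control}(a). By~\eqref{eq:g} and $\omega\le2$,
\[
g(\vartheta)\le\delta\tr A(U_t^2+8e^K)+\rho(\vartheta),\qquad
\rho(\vartheta)=2\delta\omega\tr A\big(R(z)R(z)^*+R(\bar z)R(\bar z)^*\big).
\]
Multiply by $3g(\vartheta)$ and average. Use $\E g=a$ in the first term and $g\le16\tau a$ in the second. With~\eqref{eq:subst}, this gives $\E\xi^2\le3\E g^2\le a\tr AQ$ for
\[
Q=3\delta\Big(U_t^2+8e^K+32\tau\int(\re z)\,RR^*\,d\mu\Big).
\]
Since $\delta\tr U_t^2\le\Gamma_t+\delta n\le2\Gamma_t$ and $32\cdot\frac4\pi\le41$, we get $\tr Q\le3(2\Gamma_t+8Z_t+41\tau\Delta_t)$.
\end{proof}

Let $\widehat W_t=\frac12(W_t+M_tW_tM_t)$, which is the mean of $X_t$ over the second sketch. The next lemma shows that the extragradient step cancels the second-order terms, leaving essentially only the sampling error.

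\begin{lemma}\label{lem:step}
If $t$ is good, then for every value of $\widetilde W'_t$,
\[
|y_{t+1}|+Z_t^++\Gamma_{t+1}-G_{t+1}\ \le\ S_t-G_t+\tr B_t(\widehat W_t-X_t)+4\delta n .
\]
\end{lemma}
\begin{proof}
We omit the subscript $t$. Put $\chi=\sum_{i\in L}(\hat y_i-y_i)^2/y_i$.

\emph{The vector.} For $0<x\le\frac32$ we have $x-1\le x\ln x-\frac13(x-1)^2$. Apply this to $x=\hat y_i/y_i$ for $i\in L$. The other coordinates decrease, so
\begin{equation}\label{eq:vec}
|y_{t+1}|-|y|\le\eta|\hat y|-\eta\tr\Phi^*(\hat y)X-\tfrac13\chi=G_{t+1}-G-\tr BX-\tfrac13\chi .
\end{equation}

\emph{The matrices.} We have $(1+\eta)y_{t+1}\le y+2\eta\hat y$. On $L$ this follows from $(1-\eta)e^\eta\le1$, and off $L$ from $(1+\eta)e^{-\eta}\le1$. With $Y=\Phi^*(y)/2$ and $Y'=\Phi^*(y_{t+1})/2$, it gives $(1+\eta)Y'-\eta I\le Y+B$. Also $e^x\le e^{(1+\eta)x-\eta}+3$ for all real $x$, as one sees separately for $x\ge1$ and $x<1$. Hence
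\[
\tr e^{Y'}\le\tr e^{Y+B}+3n\le\tr e^Y\big(I+B+\tfrac32B^2\big)+3n
\le\tr e^Y+\tr U^2\big(B+\tfrac32B^2\big)+4n .
\]
The second step uses Golden--Thompson, and the third uses $0\le U^2-e^Y\le I$. Claim~\ref{cl:q} gives
\[
Z^+-Z\le\delta\int(\re z)\tr VV^*\big(B+\tfrac32B^2\big)\,d\mu .
\]
By~\eqref{eq:W}, the two estimates combine to
\begin{equation}\label{eq:mat}
Z^++\Gamma_{t+1}-Z-\Gamma\le\tr W\big(B+\tfrac32B^2\big)+4\delta n .
\end{equation}

\emph{The cancellation.} We have $\widehat W=W+\frac32(B'W+WB')+\frac92B'WB'$ and $B\ge-\frac13I$. So $\tr B\widehat W\ge\tr WB+\frac32\tr W(BB'+B'B-B'^2)$, that is,
\begin{equation}\label{eq:extra}
\tr W\big(B+\tfrac32B^2\big)\le\tr B\widehat W+\tfrac32\tr W(B-B')^2 .
\end{equation}
Let $d=\hat y-y'$, so that $B-B'=\eta\Phi^*(d)$. For all vectors $u,v$, Cauchy--Schwarz gives
\[
|u^*\Phi^*(d)v|^2\le\big(u^*\Phi^*(y)u\big)\sum_{i\in L}\frac{d_i^2}{y_i}\,v^*A_iv .
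\]
Maximizing over unit vectors $u$ shows that $\Phi^*(d)^2\le4\Lambda\sum_{i\in L}(d_i^2/y_i)A_i$. (This is a form of Kadison's inequality, also used in~\cite{JLLPT}.) As $\widetilde W$ is accurate, $\tr A_iW\le48$ for $i\in L$. Therefore
\[
\tfrac32\tr W(B-B')^2\le288\,\eta^2\Lambda\chi\le\tfrac13\chi .
\]
Combine this with \eqref{eq:vec}, \eqref{eq:mat} and~\eqref{eq:extra}.
\end{proof}

We can now charge the sampling error to the restarts. Let $\cF_t$ be generated by $\cJ\cap[0,t]$, the sketches of the iterations before $t$, and (if $t<T$) the sketch $\widetilde W_t$. It determines $\Psi_t$, and whether $t$ is good.

\begin{lemma}\label{lem:drift}
If $t$ is good, then $\E[\Psi_{t+1}\mid\cF_t]\le(1+1/T)\Psi_t$.
\end{lemma}
\begin{proof}
All expectations are conditional on $\cF_t$. Put
\[
\hat A_i=\tfrac\eta2(A_i+M_tA_iM_t),\qquad
a_i=\tr\hat A_iW_t,\qquad
\bar\xi_i=\tr\hat A_i\widetilde W'_t=\eta\tr A_iX_t .
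\]
For $i\in L_t$ we have $\hat y_{t,i}=e^\eta y_{t,i}e^{-\bar\xi_i}$. Also $\E\tr(\widehat W_t-X_t)=0$. By Claim~\ref{cl:bias} and Lemma~\ref{lem:var},
\[
\E\tr B_t(\widehat W_t-X_t)=e^\eta\sum_{i\in L_t}y_{t,i}\,\E\big[(a_i-\bar\xi_i)e^{-\bar\xi_i}\big]
\le\frac{2e^\eta}k\sum_iy_{t,i}\tr\hat A_iQ .
\]
Since $\norm{M_t}\le2$, we have $2e^\eta\norm{\sum_iy_{t,i}\hat A_i}\le5\eta\cdot4e^\eta\Lambda\le\frac53$. Hence
\begin{equation}\label{eq:noise}
\E\tr B_t(\widehat W_t-X_t)\le\frac{40S_t+205\tau\Delta_t}k\le\frac{S_t}T+\frac{\Delta_t}\tau .
\end{equation}

Now fix $\widetilde W'_t$ as well, and let $\Delta^+=Z_t^+-\delta\tr e^{H_{t+1}}\ge0$. If $t+1$ is not a restart, then $Z_{t+1}+\Delta_{t+1}/\tau=Z_t^++\Delta^+/\tau$. If it is, then $\Delta_{t+1}\le\delta n$ by Fact~\ref{fact:poly}, so $Z_{t+1}+\Delta_{t+1}/\tau\le Z_t^+-\Delta^++2\delta n$. A restart has probability at least $1/\tau$, and thus
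\[
\E\big[Z_{t+1}+\Delta_{t+1}/\tau\big]\le\E Z_t^++2\delta n .
\]
With Lemma~\ref{lem:step} and~\eqref{eq:noise}, this gives $\E\Psi_{t+1}\le\Psi_t+S_t/T+6\delta n$. Finally, $\delta n\le1/T$ and $S_t+6\le\Psi_t$.
\end{proof}

A stopping argument now compares the two outputs.

\begin{theorem}\label{thm:opt}
With probability at least $7/8$, both $X^{\rm out}$ and $y^{\rm out}$ are feasible, and
\[
|y^{\rm out}|\le\opt\le\tr X^{\rm out}\le(1+\ve)\,|y^{\rm out}| .
\]
\end{theorem}
\begin{proof}
Let $\nu\le T$ be the first time that is not good. By Lemmas~\ref{lem:control} and~\ref{lem:drift}, the process $(1+1/T)^{-t}\Psi_t$ stopped at $\nu$ is a nonnegative supermartingale, and $\Psi_\nu\ge S_\nu$. So $\E\Psi_\nu\le e\Psi_0\le17\Lambda\,\opt$. By Markov's inequality, $\Psi_\nu\le170\Lambda\,\opt$ with probability at least $0.9$. By Lemma~\ref{lem:sample}, all $2T$ sketches are accurate except with probability $4mTe^{-\tau/2}<0.01$.

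Suppose that both events occur. Then $S_\nu\le170\Lambda n\le nT\le1/\delta$, so $\nu$ is controlled. As $\nu$ is not good, it equals $T$. Lemma~\ref{lem:control}(b) gives
\[
\frac1T\sum_t\Phi^*(\hat y_t)=I+\frac{H_T}{\eta T}\le(1+2\gamma)I,
\qquad
\frac1T\sum_t\tr A_iX_t\ge1-2\gamma .
\]
So both outputs are feasible. Since $-G_T\le\Psi_T$,
\[
(1-2\gamma)\tr X^{\rm out}-(1+2\gamma)|y^{\rm out}|=\frac{-G_T}{\eta T}\le170\gamma\,\opt\le170\gamma\tr X^{\rm out}.
\]
Finally $\gamma=15\Lambda^2/T\le\ve/300$, and hence $(1+2\gamma)/(1-172\gamma)\le1+\ve$.
\end{proof}

\subsection{Time complexity}\label{sec:time}

By a \emph{product} we mean one of two operations on a vector $v\in\mathbb C^n$: computing $(\Phi^*(y)+cI)v$ from $y$ and $c$, or computing all the numbers $v^*A_iv$. Each takes work $O(N)$ and time $O(\log N)$. The matrices $H_t$, $B_t$ and $M_t$ all have the form $\Phi^*(y)+cI$, with $y$ and $c$ known to the algorithm. Write $\ell=\log(N/\ve)$, so that $\Lambda=O(\ell)$ and $\tau=O(\ell/\sqrt\ve)$.

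\begin{theorem}\label{thm:time}
The algorithm can be run in time $O(\ell^4/\ve)$ and work $O(N\ell^5/\ve^{5/2})$, so that the conclusion of Theorem~\ref{thm:opt} holds with probability at least $3/4$. It makes $O(\ell^5/\ve^{5/2})$ products in $O(\ell^3/\ve)$ rounds, and returns $X^{\rm out}$ as a sum of $O(\ell^4/\ve^2)$ matrices of the form $vv^*$.
\end{theorem}
\begin{proof}
There are $\tau+1$ forced restarts, and the expected number of other restarts is at most $\tau$. We give up if $|\cJ|>11\tau+1$. This has probability at most $0.1$, which leaves a success probability above $3/4$.

Let $t_0<t_1$ be consecutive restarts. At time $t_0$, draw the pairs $(\vartheta,\sigma)$ for all the samples of iterations $t_0,\dots,t_1-1$. Compute all the vectors $p(H_{t_0})\sigma$ in parallel, in $O(\tau)$ rounds of products.

For each sample not yet used, keep the two vectors $V_t(z)\sigma$ and $V_t(\bar z)\sigma$. Once $B_t$ is known, multiply them by $q(zB_t/2)$ and $q(\bar zB_t/2)$ respectively. This takes two rounds. A sample has no effect on the iterates until it is used, so drawing it early does not change their distribution.

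When a sample is used, $U_t\sigma$ takes $O(\Lambda)$ rounds. Applying $M_t$ to its three vectors, where needed, and evaluating the quadratic forms takes $O(1)$ more rounds. Summing over the samples and updating $y_t$ takes time $O(\ell)$ and work $O(kN)$ per iteration.

In all there are $O(T\Lambda+|\cJ|\tau)=O(T\Lambda)=O(\ell^3/\ve)$ rounds, each of time $O(\ell)$. There are $2kT=O(\tau^4)$ samples. Each takes part in $O(\tau+\Lambda)=O(\tau)$ products, because $t_1-t_0\le\tau$. So the work is $O(N\tau^5)$. Each sample contributes at most six rank-one terms to $X^{\rm out}$. The coefficients of $p$ and $p_0$ take time $O(T)$ and work $O(T^2)$ (Appendix~\ref{app:proofs}).
\end{proof}

\noindent\textbf{Remark.} Randomness serves only to reduce the work. Suppose that we restart at every time and replace each sketch by $W_t$, which is then $\delta(U_t^2+p(H_t)^2)$. The sampling error vanishes and the rest of the proof applies unchanged. Matrix polynomials can be evaluated in polylogarithmic time on polynomially many processors. So time $\Ot(1/\ve)$ also holds in the deterministic setting of~\cite{JY}.

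\appendix

\section{Transforming to special form}\label{app:special}

Let $C=I$. Delete the constraints with $b_i=0$ and divide every other $A_i$ by $b_i$. If no constraint remains, the optimum is $0$. Otherwise each remaining $A_i$ is nonzero, because $P$ is feasible. Scale all of them by a common factor so that $\min_i\tr A_i=1$. Now $X=I$ is feasible, and so is the dual unit vector at an index of minimum trace. Thus $1\le\opt\le n$. Both programs are strictly feasible, so their optima agree.

Set aside the constraints with $\tr A_i>n/\ve$. What remains is in special form. Let $X$ and $y$ be feasible for it, with $\tr X\le(1+\ve)|y|$. Then $X+(\ve/n)I$ satisfies all the constraints, and $y$ padded with zeros is dual feasible. Since $\tr X\ge1$,
\[
\tr\big(X+(\ve/n)I\big)\le(1+\ve)\tr X\le(1+\ve)^2|y| .
\]
Using $\ve/3$ in place of $\ve$ gives the factor $1+\ve$. The transformation takes work $O(N)$ and time $O(\log N)$.

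For general $C$, Jain and Yao~\cite[Appendix~A]{JY} restrict to the support of $C$ and replace $A_i$ by $C^{-1/2}A_iC^{-1/2}$. We need not form these matrices. Their traces are $\tr C^{-1}A_i$, and given $C^{-1/2}$ a product costs work $O(N+n^2)$ and time $O(\log N)$. After this preprocessing, Theorem~\ref{thm:time} holds with $N+n^2$ in place of $N$.

\section{Deferred Proofs}\label{app:proofs}

\begin{proof}[Proof of Fact~\ref{fact:poly}]
By~\cite[Theorem~4.1]{SV}, for $c>0$ and $0<\zeta<1$ there is a polynomial $r$ of degree $O\big(\sqrt{\max\{c,\ln(1/\zeta)\}\ln(1/\zeta)}\big)$ with $|r(s)-e^{-s}|\le\zeta$ on $[0,c]$. Take $c=(a+b)/2$ and $\zeta=e^{-b}/8$, and put
\[
p(x)=e^{b/2}\Big(r\big(\tfrac{b-x}2\big)+\zeta\Big).
\]
On $[-a,b]$ we have $e^{x/2}\le p(x)\le e^{x/2}+\frac14e^{-b/2}$, and so $p(x)^2\le e^x+\frac12+\frac1{16}$.

The polynomial $r$ is built from a Taylor polynomial of degree $j=O(c+\ln(1/\zeta))$ by truncating the Chebyshev expansion of each monomial. Using the Chebyshev recurrence, its coefficients take time $O(j)$ and work $O(j^2)$. In our two applications $j=O(T)$.
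\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:sign}]
Since $\sigma$ is real, we may replace $A$ by its real part. We may also assume $g>0$. Then $\xi/g$ is a convex combination of variables $(u\cdot\sigma)^2$ with real unit vectors $u$. Each has mean $1$ and second moment $3-2\sum_ju_j^4\le3$.

Let $\zeta$ be a standard Gaussian and $0\le x\le\frac14$. As $\cosh c\le e^{c^2/2}$,
\[
\E e^{x(u\cdot\sigma)^2}=\E e^{\sqrt{2x}\,\zeta\,(u\cdot\sigma)}\le\E e^{x\zeta^2}=(1-2x)^{-1/2}\le1+2x .
\]
By Jensen's inequality, both bounds pass to convex combinations.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:bias}]
We may assume $a>0$, and then $b>0$. By symmetry and independence,
\[
\E\big[(a-\bar\xi)e^{-\bar\xi}\big]=\E\big[(a-\xi)e^{-\xi/k}\big]\cdot\big(\E e^{-\xi/k}\big)^{k-1}.
\]
The first factor is at most $a$. It also equals $\E[(a-\xi)(e^{-\xi/k}-e^{-a/k})]$, which is at most $\operatorname{Var}(\xi)/k\le ab/k$. So it is at most $abs$, where $s=\min\{1/k,1/b\}$.

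For the second factor,
\[
\E e^{-\xi/k}\le\E e^{-s\xi}\le1-sa+\tfrac12s^2ab\le e^{-sa/2}.
\]
Hence this factor is at most $e^{-ksa/4}\le4/(e\,ksa)$. The product of the two bounds is $4b/(ek)\le2b/k$.
\end{proof}

\end{document}
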